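# When One Mechanism Is Optimal for both Range Queries and Frequency Estimation under Local d-Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that collects data under local $d$-privacy may need both to locate individual users and to estimate frequencies. Gu, Li, Cao and Xiong posed the problem of minimizing a weighted sum of the two errors. They proved that their linear equations mechanism, when it exists, is optimal in one case: co-location queries, uniform data, and zero weight on frequency estimation.**

**We treat the whole objective. We compare against all protocols with unbiased frequency estimates, including interactive ones, for independent data from a known positive prior. First, when the linear equations have a unique and positive solution, we give a necessary and sufficient condition for this mechanism to be optimal. For uniform data, it minimizes the co-location error and the mean square error (MSE) at the same time whenever $\sum_{j\ne i}e^{-\epsilon d_{ij}}\le 1/5$ for all $i$. This becomes false if $1/5$ is replaced by $0.38$. Second, for uniform data, bounded doubling dimension and any fixed budget, we approximate the normalized objective within a factor $1+\eta$ and an additive $\eta$. This takes linearly many convex programs whose size does not depend on the domain size. Third, on every metric, giving up a fraction $\eta$ of the best range accuracy brings the MSE within a factor $3/\eta$ of its minimum. The order $1/\eta$ is necessary on the line.**

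## I. Introduction

Local $d$-privacy [2] makes two inputs hard to distinguish to a degree that depends on their distance. Geo-indistinguishability [3] is its best-known instance. A report that satisfies it can serve a range query about one user, and the reports of many users can serve frequency estimation.

Gu et al. [1] asked for one mechanism that does both. They formulated the objective
$$F=\alpha\cdot\mathrm{Error}_r+\beta\cdot\mathrm{MSE},\qquad \alpha,\beta\ge0,\tag{1}$$
where $r$ is the query radius. Let $E=[e^{-\epsilon d_{ij}}]$ and $w=E^{-1}\mathbf 1$. Their linear equations mechanism (LE) reports $k$ on input $x$ with probability $w_ke^{-\epsilon d_{xk}}$. Their main theorem states that LE is optimal for $\beta=0$, $r=0$ and uniform data, provided $E$ is invertible and $w\ge0$. They compute the MSE of LE, but prove no optimality for it. They also leave open the budgets at which $w$ has negative entries.

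This paper makes three contributions. In each, frequency estimates must be unbiased, and competing protocols may be interactive.

(1) For $w>0$, we characterize the priors, radii and weights at which LE minimizes (1). For $r=0$ and uniform data, the theorem of [1] extends from $\beta=0$ to all ratios $\beta/\alpha$ up to a positive threshold. If the off-diagonal row sums of $E$ are at most $1/5$, it extends to all weights (Theorem 1). This covers every finite subset of the planar unit grid for $\epsilon\ge3.3$.

(2) We give an approximation scheme for (1) that needs no condition on $w$ and allows every radius (Theorem 2). Its subproblems have size bounded in terms of the doubling dimension, the budget, the precision and the variation of the prior. For co-location queries on uniform grids, the guarantee is a pure factor $1+\eta$.

(3) We bound the conflict between the two utilities on every metric. For uniform data and co-location queries on a long line with $\epsilon\le1$, we determine the trade-off up to absolute constants (Theorem 3). There the MSE of LE exceeds the optimum by a factor of order $1/\epsilon$ as $\epsilon\to0$.

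## II. Related Work

For individual queries, the closest work besides [1] is that of ElSalamouny et al. [4]. Their tight-constraints mechanism is LE, and they proved its co-location optimality for all priors $\pi=E\mu$ with $\mu\ge0$. Ghosh et al. [5] proved that the geometric mechanism on the line is optimal for every prior and monotone loss, and Brenner and Nissim [6] showed that this universality fails for other queries. For general metrics, the best mechanism solves a linear program [7]. All these objectives are linear in the mechanism, whereas the MSE is not.

For frequency estimation under ordinary local differential privacy, subset mechanisms are optimal [8], [9], [10]. On the discrete metric, these results are sharper than our row-sum condition. Optimal schemes are also known for block-structured and high-low privacy [11], [12]. For general metrics, Xiang et al. [13] optimize within a family of additive Laplace mechanisms. Biswas and Palamidessi [14] observe that individual and statistical utility need not agree. We know of no earlier result on exact MSE optimality for general metrics, nor of an approximation guarantee for (1) with $\beta>0$.

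Several of our tools are borrowed. Lemma 1 is a Cramér–Rao bound, and the reduction to extreme rays follows Kairouz et al. [15]. Theorem 1(a) is an equivalence theorem in the sense of optimal design [16]. Theorem 2 uses the shifting idea of [17] and ball carving as in [18]. The random signs in Appendix B follow RAPPOR [19].

## III. Problem Formulation

### A. System Model and Threat Model

Each of $n$ users holds a value $x_t\in\mathcal I=\{1,\dots,m\}$, where $m\ge2$. The metric $d$ on $\mathcal I$ is scaled to have minimum distance 1. The server is untrusted and sees every message. Utility is measured for independent values drawn from a known prior $\pi$ with positive entries. Privacy and unbiasedness must hold on every dataset.

Write $q=e^{-\epsilon}$ and $e_{ij}=e^{-\epsilon d_{ij}}$. Let $\mathbf e_k$ be column $k$ of $E$, and let $\delta_k$ be the $k$-th unit vector. Vector norms are Euclidean unless marked otherwise.

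### B. Privacy and Utility Definitions

Define the cone
$$\mathcal C=\{f\in\mathbb R^m_{\ge0}: f(i)\ge e_{ij}f(j)\ \text{for all } i,j\}.$$
It contains $\mathbf 1$ and every $\mathbf e_k$, and it is closed under pointwise minima. Its nonzero elements are strictly positive.

**Definition 1** *A mechanism satisfying local $d$-privacy is a finite family of nonzero columns $f_y\in\mathcal C$ with $\sum_yf_y=\mathbf 1$. On input $x$, it reports $y$ with probability $f_y(x)$.*

**Definition 2** *A protocol produces a transcript $y$ from a finite set, with*
$$\Pr(y\mid x_1,\dots,x_n)=\prod\nolimits_t f_{t,y}(x_t),\qquad f_{t,y}\in\mathcal C\setminus\{0\}.$$
*From $y$, the server computes a guess $\hat x_t\in\mathcal I$ for each user and an estimate $\hat c$ of $c^*=\sum_t\delta_{x_t}$. We require $\mathbb E[\hat c\mid x_1,\dots,x_n]=c^*$.*

Transcript probabilities always factor in this way when users have independent private randomness. The definition therefore allows interaction, different mechanisms for different users, and nonlinear estimators.

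**Utility of range query.** Let $\mathrm{Error}_r=\frac1n\sum_t\Pr(d(\hat x_t,x_t)>r)$, and call $1-\mathrm{Error}_r$ the accuracy. The measure in [1] is the case where the guess is the report.

**Utility of frequency estimation.** Let $\mathrm{MSE}=\frac1n\mathbb E\|\hat c-c^*\|^2$. Suppose all users run one mechanism independently, and $\hat c=\sum_tZ_{y_t}$ with $\sum_yf_y(x)Z_y=\delta_x$ for all $x$. Then $\hat c$ is unbiased, and
$$\mathrm{MSE}=\sum\nolimits_x\pi_xV_x-1,\qquad V_x=\sum\nolimits_yf_y(x)\|Z_y\|^2.$$
If $x$ is not the unique largest coordinate of $Z_y$, then $\|Z_y-\delta_x\|^2\ge1/2$. Guessing a largest coordinate therefore gives
$$\mathrm{Error}_r\le\mathrm{Error}_0\le2\,\mathrm{MSE}.\tag{2}$$

### C. Objectives and Challenges

Let $F^*$ be the infimum of (1) over all protocols. We first remove interaction. For a column $f$ and a mechanism $(f_y)$, put
$$\mathrm{err}(f)=\min_{j\in\mathcal I}\sum_{x:\,d_{xj}>r}\pi_xf(x),\qquad J=\sum_y\frac{f_yf_y^{\mathrm T}}{\pi^{\mathrm T}f_y}.$$

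**Lemma 1** *A mechanism with invertible $J$, used with the best guesses and with $Z_y=J^{-1}f_y/\pi^{\mathrm T}f_y$, has*
$$\mathrm{Error}_r=\sum\nolimits_y\mathrm{err}(f_y),\qquad\mathrm{MSE}=\operatorname{tr}J^{-1}-1.\tag{3}$$
*For every protocol, there is such a mechanism whose two errors are no larger. For a one-user protocol, it has the same columns.*

The proof is in Appendix A.

We also need the problem restricted to inputs in $T\subseteq\mathcal I$, with guesses still in $\mathcal I$. Let $\mathrm{err}_x$ be the range error on input $x$. For $\beta>0$ and positive weights $\nu$, let $\mathrm{OPT}(T,\nu)$ be the least value of
$$\sum\nolimits_{x\in T}(\alpha\pi_x\,\mathrm{err}_x+\beta\nu_xV_x)$$
over mechanisms on $T$ with unbiased estimators.

We may split each column into extreme rays $g$ of the cone on $T$, keeping its guess and estimate. Lemma 1, with a prior proportional to $\nu$, then gives
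$$\mathrm{OPT}(T,\nu)=\min_{\lambda\ge0,\ \sum_g\lambda_gg=\mathbf 1}\ \alpha\sum_g\lambda_g\,\mathrm{err}(g)+\beta\operatorname{tr}\Big(\sum_g\lambda_g\frac{gg^{\mathrm T}}{\nu^{\mathrm T}g}\Big)^{-1}.\tag{4}$$
The objective is taken to be infinite at singular matrices. It is convex and lower semicontinuous on a compact set, so the minimum is attained. An extreme ray is determined by $|T|-1$ tight constraints, so there are at most $|T|^{2|T|}$ variables.

In particular, $F^*+\beta=\mathrm{OPT}(\mathcal I,\pi)$. The challenge is that this program can be exponentially large in $m$.

## IV. Data Perturbation Mechanisms

### A. Optimality of the Linear Equations Mechanism for both Queries

Assume that $E$ is invertible and $w=E^{-1}\mathbf 1>0$. (If some $w_k=0$, then LE has fewer than $m$ outputs and admits no unbiased estimator.) The columns of LE are $w_k\mathbf e_k$. The inversion estimator used in [1] maps report $k$ to
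$$z_k=E^{-1}\delta_k/w_k.$$
We equip LE with this estimator and the best guesses.

Put $s=E\pi$ and $\Delta_{jk}=\|z_j-z_k\|^2$. For nonzero $f\in\mathcal C$, write $a=E^{-1}f$ and $b_k=s_ka_k$, and define
$$\Psi(f)=\mathrm{err}(f)-\sum_ka_k\,\mathrm{err}(\mathbf e_k),\qquad\Phi(f)=\frac{1}{2\pi^{\mathrm T}f}\sum_{j,k}b_jb_k\Delta_{jk}.$$
The coefficients $a_k$ can be negative, so the sign of $\Phi$ is not evident.

**Theorem 1**

*(a) If $E$ is invertible and $w>0$, then LE minimizes (1) over all protocols if and only if $\alpha\Psi(f)+\beta\Phi(f)\ge0$ for every nonzero $f\in\mathcal C$.*

*(b) Suppose also that $r=0$ and $\mu=E^{-1}\pi>0$, which holds for the uniform prior. There is $\kappa\in(0,\infty]$ such that LE is optimal exactly when $\kappa=\infty$ or $\beta\le\kappa\alpha$.*

*(c) Let $A=E-I$, and suppose that $A\mathbf 1\le\mathbf 1/5$ and $A\pi\le\pi/5$. For the uniform prior these are the same condition. Then $E$ is invertible, $w>0$, and LE minimizes both $\mathrm{Error}_0$ and $\mathrm{MSE}$ over all protocols. Every mechanism with minimum MSE is LE, up to splitting outputs into proportional columns.*

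*Proof:* (a) Let $H=E^{-1}\operatorname{diag}(s_k/w_k)E^{-1}$, which is the inverse of the matrix $J$ of LE. Since $H\mathbf e_k=s_kz_k$, the estimator of Lemma 1 is the inversion estimator. Moreover, $Hf=\sum_kb_kz_k$ and $\pi^{\mathrm T}f=\sum_kb_k$. Expanding squares gives
$$\Phi(f)=\sum_kb_k\|z_k\|^2-\frac{\|Hf\|^2}{\pi^{\mathrm T}f}=\sum_kb_k\|z_k-\bar z\|^2,\qquad\bar z=\frac{Hf}{\pi^{\mathrm T}f}.\tag{5}$$

By Lemma 1, it suffices to compare LE with a mechanism $(f_y)$ whose errors are given by (3). We have $\sum_yE^{-1}f_y=w$ and $\sum_kw_ks_k\|z_k\|^2=\operatorname{tr}H$. Hence $\sum_y\Psi(f_y)$ is the range error of this mechanism minus that of LE, and
$$\sum\nolimits_y\Phi(f_y)=\operatorname{tr}H-\operatorname{tr}(HJH)\le\operatorname{tr}J^{-1}-\operatorname{tr}H.\tag{6}$$
The inequality is $\|J^{-1/2}-J^{1/2}H\|_{\mathrm F}^2\ge0$. This proves sufficiency.

Conversely, fix $f$. For small $\xi>0$, the columns $\xi f$ and $(w_k-\xi a_k)\mathbf e_k$, $k\in\mathcal I$, form a mechanism. Its range error exceeds that of LE by $\xi\Psi(f)$. At $\xi=0$, the derivative of $\operatorname{tr}J^{-1}$ is $-\operatorname{tr}(H\dot JH)$, which equals $\Phi(f)$ by (5). So LE is not optimal if $\alpha\Psi(f)+\beta\Phi(f)<0$.

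(b) Since $\pi=E\mu\in\mathcal C$, the best guess on report $k$ is $k$, and $\mathrm{err}(\mathbf e_k)=s_k-\pi_k$. Let $j$ maximize $\pi_jf(j)$, and put $g=f-f(j)\mathbf e_j\ge0$. Then
$$\Psi(f)=\mu^{\mathrm T}f-\pi_jf(j)=\mu^{\mathrm T}g\ge0.\tag{7}$$
By (a), the claim holds with $\kappa=\inf\{-\Psi(f)/\Phi(f):\Phi(f)<0\}$, once we show $\kappa>0$.

The vector $\bar z$ and all the $z_k$ lie in the convex hull of the points $H\delta_x/\pi_x$. Let $\Lambda$ be the squared diameter of this hull. Since $a=f(j)\delta_j+E^{-1}g$, equation (5) gives
$$\Phi(f)\ge-\Lambda\sum\nolimits_{k,l}s_k|(E^{-1})_{kl}|\,g(l).$$
Comparing with (7),
$$\kappa\ge\min_l\frac{\mu_l}{\Lambda\sum_ks_k|(E^{-1})_{kl}|}>0.$$

(c) The symmetric matrix $A$ has operator norm at most $1/5$. Thus $E^{-1}=\sum_{i\ge0}A^{2i}(I-A)$ has norm at most $5/4$, and $w\ge\frac45\mathbf 1$ and $\mu\ge\frac45\pi$. By (7), LE minimizes $\mathrm{Error}_0$. It remains to show that $\Phi\ge0$.

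We first prove that
$$2\le\Delta_{jk}\le4.9\qquad(j\ne k).\tag{8}$$
The upper bound follows from $\Delta_{jk}\le(5/4)^2(w_j^{-2}+w_k^{-2})\le2(5/4)^4$.

For the lower bound, let $\rho_j=(A\mathbf 1)_j\le1/5$. Then
$$w_j=1-(Aw)_j\le1-\tfrac45\rho_j,\qquad\|\mathbf e_j\|\le\sqrt{1+\rho_j^2}\le1+\tfrac45\rho_j.$$
The vectors $w_j\mathbf e_j$ are therefore nonnegative with norm at most 1, so $\|w_j\mathbf e_j-w_k\mathbf e_k\|^2\le2$. Since $\langle z_j-z_k,\,w_j\mathbf e_j-w_k\mathbf e_k\rangle=2$, Cauchy–Schwarz gives $\Delta_{jk}\ge2$.

Next we show that the negative coefficients are small compared with the positive ones, even after any one positive coefficient is removed. Write $a=a^+-a^-$ and $b=b^+-b^-$ for the positive and negative parts. Fix $j$ with $a_j>0$. For $i\ne j$, privacy gives
$$0\le f(i)-e_{ij}f(j)=\sum\nolimits_ka_k(e_{ik}-e_{ij}e_{jk}).$$
The coefficient of $a_j$ is zero, and that of $a_i$ is $1-e_{ij}^2$. For every other $k$, the triangle inequalities $e_{ik}\ge e_{ij}e_{jk}$ and $e_{jk}\ge e_{ij}e_{ik}$ place the coefficient in $[0,(1-e_{ij}^2)e_{ik}]$. Consequently,
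$$a_i^-\le\sum\nolimits_{k\ne i,j}e_{ik}a_k^+.$$
Multiply by $s_i$ and sum over $i\ne j$. Since $As=EA\pi\le s/5$, we obtain
$$\sum\nolimits_ib_i^-\le\tfrac15\sum\nolimits_{k\ne j}b_k^+.\tag{9}$$

Now drop the nonnegative terms $b_j^-b_k^-\Delta_{jk}$ and apply (8) and (9):
$$\sum_{j,k}b_jb_k\Delta_{jk}\ge\sum_jb_j^+\Big(2\sum_{k\ne j}b_k^+-9.8\sum_ib_i^-\Big)\ge0.04\sum_{j\ne k}b_j^+b_k^+\ge0.$$
If $\Phi(f)=0$, then only one $b_j$ is positive, and by (9) none is negative. So $f$ is a multiple of $\mathbf e_j$. Together with (6) and $\sum_yE^{-1}f_y=w$, this proves uniqueness. ■

### B. A Block Based Mechanism for Every Budget

We now drop all conditions on $E$. Suppose the domain has doubling dimension at most $D$, meaning that every ball is covered by $2^D$ balls of half its radius. Repeated covering shows that a ball of radius $\varrho\ge\sigma$ contains at most $(4\varrho/\sigma)^D$ points at pairwise distances at least $\sigma$. Let
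$$S\ge\max_k\sum\nolimits_xe_{xk}^{1/2}\max\{1,\pi_x/\pi_k\}.$$
For the uniform prior we can take $S=\sum_{j\ge1}(4j)^De^{-\epsilon(j-1)/2}$, which does not depend on $m$.

The plan is to solve (4) on small blocks. A column that vanishes outside its block is not private, so we add tails to it. These tails depend linearly on the column, which lets us remove their bias exactly.

Given $\eta\in(0,1]$, set
$$\gamma=\frac\eta8,\quad\tau=\frac{(1-q)^2\gamma}{S},\quad\ell=\Big\lceil\frac2\epsilon\ln\frac2\tau\Big\rceil,\quad R=\Big\lceil\frac{2\cdot12^D(2\ell+1)}{\tau}\Big\rceil.$$

**Partitions.** Fix an ordered maximal set of centers at pairwise distances at least $R$. For each $\varrho\in\{R+1,\dots,2R\}$, assign every point to the first center within distance $\varrho$. This gives $R$ partitions, and $\mathbb E_\varrho$ denotes the average over them.

For a point $k$ in block $T$, let $\theta_k=\max_{x\notin T}e_{xk}\le q$, with $\theta_k=0$ if $T=\mathcal I$. Define
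$$h_k(x)=\frac{\min\{e_{xk},\theta_k\}}{1-\theta_k},\qquad\nu_k=\pi_k+\sum_x\pi_xh_k(x),\qquad B_{xk}=\mathbb E_\varrho\,h_k(x).$$
Here $\theta_k$, $h_k$ and $\nu_k$ depend on $\varrho$, and $h_k\in\mathcal C$.

**Columns.** For each $\varrho$ and each block $T$, take a mechanism attaining $\mathrm{OPT}(T,\nu)$. Pad its columns $f_y$ and estimates $Z_y$ with zeros outside $T$, and put
$$\tilde f_y=f_y+\sum\nolimits_{k\in T}f_y(k)\,h_k.$$
The block mechanism has one column $\tilde f_y/(R(1+\gamma))$ for each triple $(\varrho,T,y)$. It has one further column $f_\perp=(\gamma\mathbf 1-B\mathbf 1)/(1+\gamma)$.

**Decoding.** On $(\varrho,T,y)$, the server uses the block's guess and the estimate $(1+\gamma)(I+B^{\mathrm T})^{-1}Z_y$. On $\perp$, it uses any guess and the estimate 0.

**Proposition 1** *We have $\|B\|_2\le\gamma$ and $\mathbb E_\varrho\nu_k\le(1+\gamma)\pi_k$. The block mechanism satisfies local $d$-privacy, and its estimator is unbiased.*

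*Proof:* Suppose a point within distance $\ell$ of $k$ lies in another block. Then some center $v$ has exactly one of the two points within distance $\varrho$. So $|d_{kv}-\varrho|\le\ell$ and $d_{kv}\le3R$. At most $12^D$ centers lie within $3R$ of $k$, and each accounts for at most $2\ell+1$ values of $\varrho$. Therefore
$$\mathbb E_\varrho\sqrt{\theta_k}\le e^{-\epsilon\ell/2}+12^D(2\ell+1)/R\le\tau.$$
Since $h_k(x)\le\sqrt{e_{xk}\theta_k}/(1-q)$, we get $B_{xk}\le(1-q)\gamma\,e_{xk}^{1/2}/S$. All row and column sums of $B$ are thus at most $(1-q)\gamma$, which bounds $\|B\|_2$. Also $\sum_x\pi_xB_{xk}\le\gamma\pi_k$, which bounds $\mathbb E_\varrho\nu_k$.

For privacy, write $\tilde f=f+g$ with $g=\sum_kf(k)h_k\in\mathcal C$. The constraint $\tilde f(i)\ge e_{ij}\tilde f(j)$ is immediate if $j\notin T$, or if both $i,j\in T$. If $j\in T$ and $i\notin T$, then $e_{ij}\le\theta_j$, and
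$$g(i)-e_{ij}g(j)\ge f(j)\big(h_j(i)-e_{ij}h_j(j)\big)=e_{ij}f(j),$$
as required. The entries of $(1+\gamma)f_\perp$ lie in $[q\gamma,\gamma]$, so $f_\perp\in\mathcal C$. The other columns sum to $(\mathbf 1+B\mathbf 1)/(1+\gamma)$, so all columns together sum to $\mathbf 1$.

Finally, unbiasedness within each block gives
$$\mathbb E_\varrho\sum\nolimits_{T,y}\tilde f_y(x)Z_y=\delta_x+\sum\nolimits_kB_{xk}\delta_k=(I+B^{\mathrm T})\delta_x.$$
The decoded estimate therefore has mean $\delta_x$. ■

**Theorem 2** *For every $\epsilon>0$, $r\ge0$, $\alpha\ge0$, $\beta>0$ and $\eta\in(0,1]$, the block mechanism satisfies*
$$F\le(1+\eta)F^*+\eta(\alpha+\beta).$$
*It is obtained from at most $Rm$ programs of the form (4), each on at most $(8R)^D$ points. The number $R$ depends only on $D$, $\epsilon$, $\eta$ and $S$. When these are fixed, the remaining arithmetic is polynomial in $m$.*

*Proof:* Each block lies in a ball of radius $2R$, which gives the size bound.

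Let $\mathrm{err}_x^\varrho$ and $V_x^\varrho$ refer to the mechanism chosen for the block containing $x$. Since $\tilde f_y\ge f_y$, the range error on input $x$ is at most
$$1-\frac{\mathbb E_\varrho(1-\mathrm{err}^\varrho_x)}{1+\gamma}\le\gamma+\mathbb E_\varrho\,\mathrm{err}_x^\varrho.$$
We also have $\|(I+B^{\mathrm T})^{-1}\|_2\le1/(1-\gamma)$ and
$$\sum\nolimits_{T,y}\tilde f_y(x)\|Z_y\|^2=V_x^\varrho+\sum\nolimits_kh_k(x)V_k^\varrho.$$
Averaging over $x$ and $\varrho$ gives $1+\mathrm{MSE}\le\frac{1+\gamma}{(1-\gamma)^2}\mathbb E_\varrho\sum_k\nu_kV_k^\varrho$. Hence
$$F+\beta\le\alpha\gamma+\frac{1+\gamma}{(1-\gamma)^2}\,\mathbb E_\varrho\sum\nolimits_T\mathrm{OPT}(T,\nu).$$

Now take an optimal mechanism on $\mathcal I$, with quantities $\mathrm{err}^*_k$ and $V_k^*$. Restrict its inputs to $T$, and discard the coordinates of its estimates outside $T$. The result is feasible for the block, and no second moment increases. Therefore
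$$\mathbb E_\varrho\sum_T\mathrm{OPT}(T,\nu)\le\sum_k\big(\alpha\pi_k\,\mathrm{err}_k^*+\beta\,\mathbb E_\varrho[\nu_k]\,V_k^*\big)\le(1+\gamma)(F^*+\beta).$$
The theorem follows from $\big(\frac{1+\gamma}{1-\gamma}\big)^2\le(1+2\eta/7)^2\le1+\eta$. ■

**Corollary 1** *Let $r=0$ and $\beta>0$, let the prior be uniform, and suppose every point has a neighbor at distance 1. The block mechanism with parameter $\eta q/5$ satisfies $F\le(1+\eta)F^*$.*

*Proof:* For any mechanism, let $p_{xk}$ be the probability of guessing $k$ on input $x$. Then
$$m\,\mathrm{Error}_0=\sum\nolimits_k\sum\nolimits_{x\ne k}p_{xk}\ge q\sum\nolimits_kp_{kk}=qm(1-\mathrm{Error}_0).$$
So $\mathrm{Error}_0\ge q/2$, and (2) gives $\mathrm{MSE}\ge q/4$. By Lemma 1, $\alpha+\beta\le4F^*/q$. Substitute this into Theorem 2. ■

## V. Error Trade-off between the Two Queries

Outside the regime of Theorem 1(c), the two utilities can conflict. Let $\mathrm{Acc}^*$ be the best accuracy of any mechanism at radius $r$, and let $M^*$ be the least MSE. Let $M(\eta)$ be the infimum of the MSE over protocols with accuracy at least $(1-\eta)\mathrm{Acc}^*$.

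**Theorem 3**

*(a) For every metric, budget, positive prior, radius and $\eta\in(0,1]$, we have $M(\eta)\le3M^*/\eta$.*

*(b) Let $d_{ij}=|i-j|$, $r=0$, $\epsilon\le1$ and $m\ge1/\epsilon$, and let the prior be uniform. For all $\eta\in[0,1]$, with absolute implied constants,*
$$1+M(\eta)=\Theta\Big(\frac{1}{\epsilon^3\max\{\eta,\epsilon\}}\Big).$$

*Proof:* (a) Put $u=\min\{1,2M^*\}$ and $p=\min\{1,\eta/u\}$. With probability $p$, a user runs a mechanism of minimum MSE, and the server divides its estimate by $p$. Otherwise she runs a mechanism of maximum accuracy, and the estimate is 0. The report indicates which case occurred.

By (2), the accuracy is at least
$$(1-p)\mathrm{Acc}^*+p(1-u)\ge(1-pu)\mathrm{Acc}^*\ge(1-\eta)\mathrm{Acc}^*.$$
If $p=1$, the MSE is $M^*$. Otherwise it is at most $(1+M^*)u/\eta\le3M^*/\eta$.

(b) See Appendix B. ■

Since $M(1)=M^*$, part (b) shows that the order $1/\eta$ in (a) is necessary. It also shows that on this domain exact co-location optimality forces an MSE of order $\epsilon^{-4}$ for small $\epsilon$, although $\epsilon^{-3}$ is attainable.

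## VI. Evaluation

We evaluate the condition of Theorem 1(c) analytically, under the uniform prior.

### A. One- and Two-Dimensional Data

On a finite subset of $\mathbb Z$, the row sums of $A$ are below $2q/(1-q)$. So LE is optimal for both co-location and frequency estimation when $\epsilon\ge\ln11$.

On $\{1,\dots,m\}$, this extends to every radius. Ghosh et al. [5] prove that, for each prior and each loss nondecreasing in $|x-\hat x|$, some remapping of the geometric mechanism minimizes the expected loss among all private mechanisms. LE is that mechanism with proportional columns merged at the endpoints. Thus, for $\epsilon\ge\ln11$, LE minimizes (1) for all $r$, $\alpha$ and $\beta$.

On a finite subset of $\mathbb Z^2$ with Euclidean distance, the row sums are at most
$$4q+4q^{\sqrt2}+4q^2+8q^{\sqrt5}+4q^{\sqrt8}+\sum\nolimits_{j\ge3}8jq^j.$$
This is below $0.198$ for $\epsilon\ge3.3$, whatever the size of the domain.

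### B. Sharpness of the Row-Sum Condition

Take the $2\times2$ grid with Manhattan distance, listed in cyclic order. Then $w=\mathbf 1/(1+q)^2$, and the $z_k$ are tensor products of $(1,-q)/(1-q)$ and $(-q,1)/(1-q)$. For adjacent and opposite points,
$$\Delta_{\mathrm{adj}}=\frac{2(1+q^2)(1+q)^2}{(1-q)^4},\qquad\Delta_{\mathrm{opp}}=\frac{2(1+q)^2}{(1-q)^2}.$$
The column $f=(1,q,1,q)$ has $a=(1,-q,1,-q)/(1-q^2)$. Hence $\Phi(f)$ has the sign of $(1+q^2)\Delta_{\mathrm{opp}}-4q\Delta_{\mathrm{adj}}$, which is the sign of $(1-q)^2-4q$.

By Theorem 1(a), LE does not minimize the MSE once $q>3-2\sqrt2$. This is the point where the row sum $2q+q^2$ exceeds $23-16\sqrt2\approx0.373$. The constant $1/5$ is therefore within a factor of two of the best possible.

## VII. Conclusion and Future Work

We characterized when LE, with positive weights, minimizes the joint objective among protocols with unbiased estimates. Under a row-sum condition, it is exactly optimal for co-location and frequency estimation together. For other budgets, we gave an approximation scheme in bounded doubling dimension and a tight worst-case order for the trade-off.

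Three limitations remain. The best constant in Theorem 1(c) is only located between $1/5$ and $23-16\sqrt2$. The programs in Theorem 2 are very large and grow as $\epsilon$ decreases, so that theorem is not yet a practical algorithm. Our lower bounds also do not address biased estimators.

## Appendix A: Proof of Lemma 1

*Proof:* For the stated estimator, $\sum_yZ_yf_y^{\mathrm T}=I$ and $\sum_y\pi^{\mathrm T}f_y\,\|Z_y\|^2=\operatorname{tr}J^{-1}$. This gives unbiasedness and (3).

Given a protocol, let $g_{t,y}(x)=\Pr(y\mid x_t=x)$. This is a positive multiple of $f_{t,y}$. The columns $g_{t,y}/n$ form a mechanism with outputs $(t,y)$. With the guess $\hat x_t(y)$, it has the same range error as the protocol.

Define the random vectors $L_t=g_{t,y}/\pi^{\mathrm T}g_{t,y}$, so that $L_t(x)=\Pr(x_t=x\mid y)/\pi_x$. By Definition 2, the users' values are independent given $y$. Hence
$$\mathbb EL_t=\mathbf 1,\qquad\mathbb E[L_tL_{t'}^{\mathrm T}]=\mathbf 1\mathbf 1^{\mathrm T}\ \ (t\ne t'),\qquad\frac1n\sum\nolimits_t\mathbb E[L_tL_t^{\mathrm T}]=J.$$
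Unbiasedness gives $\mathbb E[\hat c\,L_t(x)]=\mathbb E[\hat c\mid x_t=x]=\delta_x+(n-1)\pi$. That is,
$$\mathbb E[(\hat c-n\pi)L_t^{\mathrm T}]=I-\pi\mathbf 1^{\mathrm T}.\tag{10}$$

If $v^{\mathrm T}Jv=0$, then $L_t^{\mathrm T}v=0$ almost surely. Taking expectations gives $\mathbf 1^{\mathrm T}v=0$, and then (10) gives $v=0$. So $J$ is invertible. Also $J\pi=\mathbf 1$, because the columns sum to $\mathbf 1$.

Put $U=J^{-1}\sum_t(L_t-\mathbf 1)$. The identities above yield
$$\mathbb E[UU^{\mathrm T}]=\mathbb E[(\hat c-n\pi)U^{\mathrm T}]=n(J^{-1}-\pi\pi^{\mathrm T}).$$
Expanding $\mathbb E\|\hat c-n\pi-U\|^2\ge0$, we find
$$\mathbb E\|\hat c-n\pi\|^2\ge n(\operatorname{tr}J^{-1}-\|\pi\|^2).$$
By unbiasedness, the left side equals $n\,\mathrm{MSE}+n(1-\|\pi\|^2)$. Thus $\mathrm{MSE}\ge\operatorname{tr}J^{-1}-1$. ■

## Appendix B: Proof of Theorem 3(b)

*Proof:* On the line, $(1-q^2)E^{-1}$ is tridiagonal. Its off-diagonal entries are $-q$. Its diagonal entries are $1+q^2$, except at the two endpoints, where they are 1. Hence
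$$w_k\ge\frac{1-q}{1+q}\ge\frac\epsilon3,\qquad W:=\mathbf 1^{\mathrm T}w=1+(m-1)\frac{1-q}{1+q}\le2m\epsilon,\qquad\operatorname{tr}E^{-1}\ge\frac m{2\epsilon}.$$
By (7), $\mathrm{Acc}^*=W/m$.

**Lower bound.** Let $f\in\mathcal C$ be nonzero, with its maximum at $j$, and let $a=E^{-1}f$. The tridiagonal formula and the privacy constraints give $|a_k|\le f(k)\le f(j)$.

For $k\ne j$, let $k'$ be the neighbor of $k$ toward $j$, and put $u_k=f(k)-qf(k')\ge0$. The vector $(\mathbf e_k-q\mathbf e_{k'})/(1-q^2)$ agrees with $\mathbf e_k$ at $k$ and beyond, and vanishes on the side of $j$. Telescoping gives
$$a=f(j)\delta_j+\sum_{k\ne j}u_k\frac{\delta_k-q\delta_{k'}}{1-q^2}.$$
Thus $w^{\mathrm T}f-f(j)=\mathbf 1^{\mathrm T}a-f(j)=\sum_ku_k/(1+q)$, and
$$\|a\|_1\le f(j)+\frac{\sum_ku_k}{1-q}\le f(j)+\frac3\epsilon\big(w^{\mathrm T}f-f(j)\big).$$
Also $\pi^{\mathrm T}f\ge f(j)\frac{1-q^m}{m(1-q)}\ge\frac{f(j)}{2m\epsilon}$. Using $\|a\|^2\le f(j)\|a\|_1$, we get
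$$\frac{\|E^{-1}f\|^2}{\pi^{\mathrm T}f}\le2m\epsilon\Big(\max f+\frac3\epsilon\big(w^{\mathrm T}f-\max f\big)\Big).\tag{11}$$

By Lemma 1, it suffices to consider a mechanism $(f_y)$ with estimates $Z_y$. Its accuracy requirement gives
$$(1-\eta)W\le\sum\nolimits_y\max f_y\le\sum\nolimits_yw^{\mathrm T}f_y=W.$$
So the sum of (11) over its columns is at most $4m^2\epsilon(\epsilon+3\eta)$. Unbiasedness gives $\operatorname{tr}E^{-1}=\sum_y\langle Z_y,E^{-1}f_y\rangle$. By Cauchy–Schwarz,
$$\frac{m^2}{4\epsilon^2}\le(1+\mathrm{MSE})\cdot4m^2\epsilon(\epsilon+3\eta),\qquad\text{so}\qquad1+\mathrm{MSE}\ge\frac1{16\epsilon^3(\epsilon+3\eta)}.$$

**Upper bound.** Since $\|E^{-1}\|_2\le\frac{1+q}{1-q}\le3/\epsilon$, LE has $\|z_k\|^2\le81\epsilon^{-4}$. This settles the case $\eta\le\epsilon$. By part (a), it remains to show that $M^*=O(\epsilon^{-3})$.

Report a point $Y$, obtained by adding two-sided geometric noise of ratio $e^{-\epsilon/2}$ to $x$ and clipping to the domain. Independently, report independent signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$. These are uniform, except that $\sigma_x$ has mean $\theta=\tanh(\epsilon/4)$. Each of the two reports is private with budget $\epsilon/2$.

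Let $p_k=\Pr(|Y-k|\le4/\epsilon\mid x=k)$, so that $p_k\ge1-2e^{-2}>1/2$. Let coordinate $k$ of the estimate be $\sigma_k/(\theta p_k)$ if $|Y-k|\le4/\epsilon$, and 0 otherwise. This estimate is unbiased, and its squared norm is at most $(8/\epsilon+1)\cdot4/\theta^2=O(\epsilon^{-3})$. ■
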